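\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rema}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}

\title[Convexity and Lipschitz synthesis under state constraints]{Convexity and safe Lipschitz synthesis for strongly discounted control problems with time-dependent state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under an inward pointing condition, a large discount factor makes the value function of a state constrained problem Lipschitz continuous. This does not tell whether the problem can be solved by gradient methods or by continuous feedback laws. We answer both questions for large discount factors $\lambda$, control-affine systems, and Lagrangians strongly convex in the control. The dynamics and the Lagrangian are bounded, Lipschitz in time, and $C^{1,1}$ in the other variables. The moving constraints are Lipschitz in time, $C^{1,\theta}$ in space, and satisfy a uniform inward pointing condition; they may be nonconvex and have corners. If $\theta=1$, the problem is equivalent to a strongly convex one: the optimal control is unique, there is no other local minimizer, and the value function is semiconvex. For $0<\theta\le 1$ and large $\gamma$, the least loss of a safe $\gamma$-Lipschitz feedback is, in the worst case, of exact order $(\lambda+\gamma)^{-1}+\lambda^{-(1+\theta)/(1-\theta)}$, the second term being absent if $\theta=1$. A gradient method computes the value down to the order of this second term with a number of steps independent of the dimension. If $\theta<1$, improving on that accuracy by a large enough constant factor can require a number of constraint evaluations exponential in the dimension.
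\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Discounted control problems with moving state constraints arise in economics, path planning, and reinforcement learning. In high dimension they are usually treated by gradient descent, and the feedback law is represented by a Lipschitz function such as a neural network. Obstacles can defeat both devices. The choice between passing on the left and on the right creates several local minima, and a continuous feedback must hesitate somewhere between the two choices (cfr.\ \cite{Sontag}).

Since Soner's work \cite{Soner}, the regularity theory of these problems has rested on inward pointing conditions. They yield neighboring feasible trajectory estimates \cite{BFV} and, for large discount factors, Lipschitz continuity of the value function \cite{BF}. Basco \cite{Basco} studies the latter property for time-dependent constraints of class $C^{1,\theta}$ in space. His motivation is optimal synthesis and the instability of learning methods with function approximation, and he suggests that inward pointing conditions are the remedy. However, a Lipschitz value function excludes neither of the two difficulties above, and the exponent $\theta$ does not appear in his conclusions.

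The earlier results on synthesis that we know of are of three kinds. Ishii and Koike \cite{IK} and Clarke, Rifford, and Stern \cite{CRS} construct nearly optimal feedbacks under state constraints, but these are in general discontinuous. Kunisch and V\'asquez-Varas \cite{KV} obtain smooth feedbacks for problems without constraints. Their bounds are uniform in the initial state when the value function is assumed to be $C^1$ or semiconvex. Dontchev and Hager \cite{DH} prove stability near a given solution, assuming a second order condition and independence of the active constraints.

In this paper we determine what inward pointing and a large discount factor $\lambda$ give globally, with no assumption on the value function or on the solutions. We treat bounded control-affine systems with a Lagrangian strongly convex in the control, under the regularity conditions of Assumptions \ref{ass}. For a fixed modulus of convexity, the results are governed by the quantity
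\[
\E\asymp\lambda^{-\frac{1+\theta}{1-\theta}}\quad\text{if }\theta<1,\qquad \E=0\quad\text{if }\theta=1 .
\]
\begin{itemize}
\item If $\theta=1$, the problem is equivalent to minimizing an explicit strongly convex functional of the control. The optimal control is unique and is the only local minimizer, and the value function is semiconvex up to the boundary (Theorem \ref{th:convex}).
\item For every large $\gamma$ there is a feedback, $\gamma$-Lipschitz in space, which respects the constraints and loses at most $C((\lambda+\gamma)^{-1}+\E)$ from every feasible initial point. It stays safe under small uniform errors (Theorem \ref{th:feedback}).
\item Projected gradient descent, started anywhere, computes the value within $C((\lambda k)^{-1}+\E)$ in $k$ steps (Theorem \ref{th:descent}).
\item Both terms of the feedback bound are optimal. If $\theta<1$, computing the value within a small multiple of $\E$ can require $2^{n-1}/3$ evaluations of the constraint in dimension $n$ (Theorem \ref{th:sharp}).
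\end{itemize}
Neither $C$ nor the discount threshold depends on the dimension or on the number of constraints. Thus, in our class, the suggestion of \cite{Basco} is correct for $C^{1,1}$ constraints. For each $\theta<1$ it holds only up to the accuracy $\E$, however large the discount.

Several of our tools are known. That a steep exponential weight turns a semiconvex energy into a convex functional of the path is used in the variational theory of gradient flows \cite{MS}. A nonconvex constraint is not a semiconvex energy, and our first step is to replace it by a semiconvex exact penalty, in the spirit of \cite{Clarke}, whose weight is independent of $\lambda$. We also use the time delay construction of \cite{BFV,Basco}, a double convolution as in \cite{LL}, and feedbacks built from Moreau envelopes as in \cite{CRS,IK,KV}.

Section 2 states the problem and the assumptions. Section 3 draws the consequences of the inward pointing condition. Section 4 proves convexity, Section 5 constructs the feedback, and Section 6 treats the gradient method. The lower bounds are in Section 7.

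\section{Formulation and Assumptions}

Put $Z=\R^+\times\R^n$ and $F(z,u)=(1,f(z,u))$. Let $\U$ be the set of measurable controls $u:\R^+\to U\subset\R^d$. Given $z=(t,x)\in Z$ and $u\in\U$, denote by $z(s)=(t+s,x(s))$ the solution of $z'=F(z,u)$ with $z(0)=z$. We study the problem
\begin{equation*}\tag{$\mathcal P$}
\begin{aligned}
&\text{minimize}&& J(z,u):=\int_0^\infty e^{-\lambda s}L(z(s),u(s))\,ds\\
&\text{subject to}&& u\in\U,\qquad h_i(z(s))\le0\quad\forall s\ge0,\ i=1,\dots,m.
\end{aligned}
\end{equation*}
Set $h=\max_ih_i$, $\Q=\{h\le0\}$, and $\Omega(t)=\{x:(t,x)\in\Q\}$. The infimum in $(\mathcal P)$ is denoted by $V(z)$, for $z\in\Q$. The value function of \cite{Basco} is $e^{-\lambda t}V(t,x)$.

\begin{assumptions}\label{ass}
There are $M\ge1$ and $\kappa,\theta,r,\delta\in\,]0,1]$ such that:
\begin{enumerate}
\item $U$ is nonempty, closed, convex, and $|u|\le M$ on $U$. Moreover $f(z,u)=f_0(z)+B(z)u$, and $L(z,\cdot)-\frac\kappa2|\cdot|^2$ is convex on $U$.
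\item On $Z\times U$, the maps $f$ and $L$ are bounded by $M$ and $M$-Lipschitz. For each $t$ they are $C^1$ in $(x,u)$, with differentials bounded by $M$ and $M$-Lipschitz on $\R^n\times U$.
\item Each $h_i$ is $M$-Lipschitz on $Z$ and $C^1$ in $x$, with
\[
|\nabla h_i(t,x)-\nabla h_i(t,y)|\le M|x-y|^\theta .
\]
\item For every $z\in Z$ with $|h(z)|\le\delta$ there is $v\in U$ such that
\begin{equation}\label{ipc}
h(y+sF(z,v))\le h(y)-rs\qquad\forall y\in Z,\ |y-z|\le\delta,\ \forall s\in[0,\delta].
\end{equation}
\end{enumerate}
\end{assumptions}

\begin{rema}
Suppose that the $h_i$ are $C^1$ in $(t,x)$ with uniformly continuous gradients. Then \eqref{ipc} follows, with a smaller $\delta$, from the usual inward pointing condition: whenever $|h(z)|\le\delta$, some $v\in U$ satisfies
\[
\partial_th_i(z)+\langle\nabla h_i(z),f(z,v)\rangle\le-2r\quad\text{for all $i$ with }h_i(z)\ge-2\delta .
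\]
No independence of the gradients is required. The condition in \cite{Basco} has no term $\partial_th_i$, but the motion of the boundary has to be accounted for: the system $x'\in[-1,1]$, $x\ge2t$, satisfies that condition and has no feasible trajectory on $\R^+$. For this reason, and to control the constants, we prove directly the estimates we need.
\end{rema}

\subsection{Notations}
Assumptions \ref{ass} are in force in Sections 3--6. Norms are Euclidean or the associated operator norms, $\nabla$ is the gradient in $x$, and $a^+=\max\{a,0\}$. We regard $\U$ as a closed convex subset of the Hilbert space with
\[
(u,\tilde u)=\int_0^\infty e^{-\lambda s}\langle u(s),\tilde u(s)\rangle\,ds,\qquad\|u\|^2=(u,u).
\]
A \emph{constant} is a positive number depending only on $M,r,\delta,\theta$. In particular, it is independent of $n,d,m,\kappa,\lambda$. The constants $C,c$ may change from line to line. The constant $K\ge8M$ is increased finitely many times. Notice that $\kappa\lambda\ge K$ implies $\lambda\ge K$. We put
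\[
\E=(\kappa\lambda)^{-\frac{1+\theta}{1-\theta}}\quad\text{if }\theta<1,\qquad\E=0\quad\text{if }\theta=1.
\]

\begin{definition}
A \emph{feedback of gain} $\gamma$ is a map $\pi:Z\to U$, measurable in $t$ and $\gamma$-Lipschitz in $x$. It is \emph{safe} if every solution of $z'=F(z,\pi(z))$ starting in $\Q$ remains in $\Q$. Its \emph{regret} is then
\[
\Reg(\pi)=\sup_{z\in\Q}\big(J(z,\pi(z(\cdot)))-V(z)\big).
\]
\end{definition}

\section{Controllability}

We first choose the inward control as a Lipschitz function of the point. We avoid partitions of unity, whose constants depend on the dimension.

\begin{prop}[Lipschitz Inward Field]\label{pr:field}
After replacing $r$ and $\delta$ by smaller constants, \eqref{ipc} holds with $v=v(z)$ for some $C$-Lipschitz map $v:Z\to U$.
\end{prop}

\begin{proof}
Let $A=3M^2/\delta$ and
\[
\Theta(z,u)=\sup_y\big\{\langle Dh(y),F(y,u)\rangle-A|y-z|\big\},
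\]
where $y$ ranges over the interior points of $Z$ at which the full gradient $Dh$ exists. Then $\Theta$ is finite, $A$-Lipschitz in $z$, and convex and $M^2$-Lipschitz in $u$. Suppose $|h(z)|\le\delta$ and take $u=v$ from \eqref{ipc}. The expression in braces is at most $-r+(M^2-A)|y-z|$ if $|y-z|\le\delta$, and at most $2M^2-A\delta$ otherwise. Hence $\min_U\Theta(z,\cdot)\le-r$.

For $z\in Z$, let $v_0(z)$ minimize $\Theta(z,u)+r|u|^2/(4M^2)$ over $U$. Then $\Theta(z,v_0(z))\le-3r/4$ if $|h(z)|\le\delta$. Strong convexity gives $|v_0(z)-v_0(\tilde z)|^2\le C|z-\tilde z|$. So $v_0$ is $C\sigma^{-1/2}$-Lipschitz on a maximal $\sigma$-separated subset of $Z$. Extend this restriction by Kirszbraun's theorem and project it onto $U$. The resulting map $v$ is $C\sigma^{-1/2}$-Lipschitz and $|v-v_0|\le C\sigma^{1/2}$.

For a small constant $\sigma$ we get $\Theta(z,v(z))\le-r/2$ whenever $|h(z)|\le\delta$. For such $z$,
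\[
\langle Dh(y),F(z,v(z))\rangle\le-r/2+(A+M^2)|y-z|\le-r/4
\]
for a.e.\ $y$ in a ball of constant radius about $z$. We conclude by integrating along almost every line of direction $F(z,v(z))$ and using the continuity of $h$.
\end{proof}

From now on $r,\delta$ are the new constants, $w(z)=F(z,v(z))$, and $\eta=\delta/2$.

\begin{definition}
An $M$-Lipschitz function $g:Z\to\R$ is \emph{inward} if
\begin{equation}\label{inward}
g(y+sw(z))\le g(y)-rs\quad\text{whenever }|g(z)|\le\eta,\ |y-z|\le\eta,\ 0\le s\le\eta .
\end{equation}
It is \emph{$(\Lambda,\mu)$-supported} if for every $(t,x)$ there is a vector $b$, with $|b|\le M$, such that
\begin{equation}\label{support}
g(t,x+\xi)\ge g(t,x)+\langle b,\xi\rangle-\tfrac\Lambda2|\xi|^2-\mu\qquad\forall\xi\in\R^n .
\end{equation}
\end{definition}

Put $\mu_\Lambda=\sup_{\rho\ge0}\big(\frac M{1+\theta}\rho^{1+\theta}-\frac\Lambda2\rho^2\big)$. If $\theta<1$, then $\mu_\Lambda=C\Lambda^{-(1+\theta)/(1-\theta)}$. If $\theta=1$ and $\Lambda\ge M$, then $\mu_\Lambda=0$. The function $h$ is inward. By Taylor's formula it is $(\Lambda,\mu_\Lambda)$-supported, with $b=\nabla h_i(t,x)$ for any $i$ such that $h_i(t,x)=h(t,x)$.

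\begin{prop}[Regularized Constraint]\label{pr:reg}
If $\Lambda$ exceeds a suitable constant, there is a function $\hat h$ with $h-\mu_\Lambda\le\hat h\le h$ such that $\hat h+a$ is inward and $(\Lambda,0)$-supported for all $a\in[0,\eta/2]$.
\end{prop}

\begin{proof}
Take $\Lambda$ so large that $\mu_\Lambda\le\eta/2$ and $4M/\Lambda\le\eta$, and define
\[
\hat h(t,x)=\sup_p\inf_q\big\{h(t,x+p-q)+\tfrac\Lambda2|q|^2-\tfrac\Lambda2|p|^2\big\}.
\]
Choosing $q=p$ gives $\hat h\le h$. Choosing $p=b/\Lambda$ and using \eqref{support} for $h$, with $\xi=p-q$, gives $\hat h\ge h-\mu_\Lambda$. The function $\hat h$ is $M$-Lipschitz. With $x+p$ as the outer variable, $\hat h(t,x)+\frac\Lambda2|x|^2$ is a supremum of affine functions of $x$. Thus $\hat h$ is $(\Lambda,0)$-supported.

Since $h$ is $M$-Lipschitz, both extrema may be restricted to $|p|,|q|\le2M/\Lambda$. Let $|\hat h(z)+a|\le\eta$ and $|y-z|\le\eta$. Then $|h(z)|\le\delta$, and all the points $y+(0,p-q)$ are within $\delta$ of $z$. Applying \eqref{ipc} at these points proves \eqref{inward}.
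\end{proof}

For an inward function $g$, define
\[
V_g(z,a)=\inf\{J(z,u):u\in\U,\ g(z(s))\le a\ \ \forall s\ge0\}
\]
on $D_g=\{(z,a):|a|\le\eta/2,\ g(z)\le a\}$. Along the flow of $w$, the function $g$ decreases as long as $|g|\le\eta$. Hence the set $\{g\le a\}$ is invariant for this flow, and $|V_g|\le M/\lambda$ on $D_g$.

\begin{prop}[Dependence on the Constraint Level]\label{pr:level}
If $\lambda\ge K$ and $g$ is inward, then $V_g$ is $C$-Lipschitz on $D_g$.
\end{prop}

\begin{proof}
Let $\omega(\rho)$ be the supremum of $V_g(z_1,a_1)-V_g(z_0,a_0)$ over pairs in $D_g$ with $|z_1-z_0|+|a_1-a_0|\le\rho$. Fix such a pair. Let $\Delta\le\eta/(8M^2)$ be a small constant, put $\sigma=4M\rho/r$, and suppose that $\sigma\le\Delta$.

Let $u$ be a control whose trajectory $z(\cdot)$ from $z_0$ satisfies $g\le a_0$. Starting from $z_1$, follow the flow of $w$ for the time $\sigma$; this keeps $g\le a_1$. From the point reached apply $u$, and call the resulting trajectory $y(s)$, $0\le s\le\Delta$. Gronwall's lemma gives
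\[
|y(s)-z(s)|\le C\sigma,\qquad|y(s)-z(s)-\sigma w(z_1)|\le\rho+C\Delta\sigma .
\]
If $g(z_1)<-\eta$, then $g(y(s))\le-\eta+4M^2\Delta\le a_1$. Otherwise \eqref{inward} applies at $z_1$ and yields, for $\Delta$ small enough,
\[
g(y(s))\le a_0-r\sigma+M\rho+C\Delta\sigma\le a_1+2M\rho-r\sigma/2=a_1 .
\]
In both cases, by dynamic programming,
\[
V_g(z_1,a_1)\le M\sigma+e^{-\lambda\sigma}\Big[\int_0^\Delta e^{-\lambda s}L(y,u)\,ds+e^{-\lambda\Delta}V_g(y(\Delta),a_1)\Big].
\]
The bracket has modulus at most $M/\lambda$, so dropping the factor $e^{-\lambda\sigma}$ costs at most $M\sigma$. On the other hand,
\[
J(z_0,u)\ge\int_0^\Delta e^{-\lambda s}L(z,u)\,ds+e^{-\lambda\Delta}V_g(z(\Delta),a_0).
\]
Subtracting, we find a constant $C_*\ge1$ such that
\[
\omega(\rho)\le C_*\rho+e^{-\lambda\Delta}\omega(C_*\rho).
\]
Since $\omega\le2M$, this also holds when $\sigma>\Delta$, after increasing $C_*$. Choose $K$ with $C_*e^{-K\Delta}\le1/2$. Iterating the inequality gives $\omega(\rho)\le2C_*\rho$.
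\end{proof}

\section{Exact Penalization and Convexity}

We penalize the largest violation that has occurred so far. For an inward function $g$ and $P>0$, put $R(s)=\max_{0\le\sigma\le s}g^+(z(\sigma))$ and
\[
N_g(z,u)=\lambda\int_0^\infty e^{-\lambda s}R(s)\,ds=g^+(z)+\int_0^\infty e^{-\lambda s}R'(s)\,ds,
\]
\[
\Phi_g=J+PN_g,\qquad W_g(z)=\inf_{u\in\U}\Phi_g(z,u).
\]
These functions are defined for all $z\in Z$. Restarting the running maximum at a later time can only decrease it. Hence
\begin{equation}\label{super}
\Phi_g(z,u)\ge\int_0^se^{-\lambda\sigma}L(z(\sigma),u(\sigma))\,d\sigma+e^{-\lambda s}W_g(z(s))\qquad\forall s\ge0 .
\end{equation}

\begin{prop}[Exact Penalization]\label{pr:exact}
There are constants $P_0,C_0$ with the following property. Let $\lambda\ge K$, $P\ge P_0+1$, and let $g$ be inward. If $a:=g^+(z)\le\eta/4$, then
\begin{equation}\label{exact}
W_g(z)=V_g(z,a)+Pa,\qquad\Phi_g(z,u)\ge W_g(z)+N_g(z,u)-a\quad\forall u\in\U .
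\end{equation}
In particular, $W_g-Pg^+$ is $C_0$-Lipschitz on $\{g\le\eta/4\}$.
\end{prop}

\begin{proof}
Fix $u$, let $T=\sup\{s:R(s)\le\eta/2\}$, and put $\psi(s)=V_g(z(s),R(s))$ for $s\le T$. By Proposition \ref{pr:level}, $\psi$ is Lipschitz and, for $s<\tilde s<T$,
\begin{align*}
\psi(s)&\le V_g(z(s),R(\tilde s))+C(R(\tilde s)-R(s))\\
&\le\int_s^{\tilde s}e^{-\lambda(\sigma-s)}L\,d\sigma+e^{-\lambda(\tilde s-s)}\psi(\tilde s)+C(R(\tilde s)-R(s)).
\end{align*}
Thus $\lambda\psi-\psi'\le L+CR'$ a.e.\ on $[0,T[$. Multiply by $e^{-\lambda s}$ and integrate. Since $|\psi|\le M/\lambda$ and $|L|\le M$, we get
\[
V_g(z,a)\le J(z,u)+C(N_g(z,u)-a)+2Me^{-\lambda T}/\lambda .
\]
The last term vanishes if $T=\infty$. If $T<\infty$, then $N_g(z,u)-a\ge e^{-\lambda T}\eta/4$. So $V_g(z,a)\le J+P_0(N_g-a)$ for a constant $P_0$, and
\[
\Phi_g(z,u)\ge V_g(z,a)+Pa+(N_g(z,u)-a).
\]
Now $N_g\ge a$, with equality exactly when $g(z(\cdot))\le a$. This proves \eqref{exact}. The last statement follows from Proposition \ref{pr:level}.
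\end{proof}

We fix once and for all the constant
\begin{equation}\label{P}
P=\max\{P_0+1,\ (8C_0+6)M/r\}.
\end{equation}

Let $\nu$ be bounded and measurable, and let $X$ solve
\begin{equation}\label{X}
X'=M(X+|\nu|),\qquad X(0)\ge0 .
\end{equation}
The function $X$ is nondecreasing. Integrate $\lambda e^{-\lambda s}X$ and $\lambda e^{-\lambda s}X^2$ by parts, and use $2MX|\nu|\le\frac\lambda4X^2+\frac{4M^2}\lambda|\nu|^2$. For $\lambda\ge8M$ this gives
\begin{align}
\lambda\int_0^\infty e^{-\lambda s}X\,ds&\le2X(0)+2M\int_0^\infty e^{-\lambda s}|\nu|\,ds,\label{hardy1}\\
\lambda\|X\|^2&\le2X(0)^2+\frac{8M^2}\lambda\|\nu\|^2 .\label{hardy2}
\end{align}
If $\nu=\tilde u-u$ and $X(0)=|\tilde z-z|$, then $X$ bounds the distance between the two trajectories. By \eqref{hardy1} there is a constant $\ell\ge1$ such that, for every inward $g$,
\begin{equation}\label{lip}
|\Phi_g(\tilde z,\tilde u)-\Phi_g(z,u)|\le\ell\,(|\tilde z-z|+\|\tilde u-u\|).
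\end{equation}

We also need a sampled penalty. For an integer $k\ge2$, put $q=\lceil2k\log k\rceil$, $s_j=j/(\lambda k)$, $\beta_j=e^{-\lambda s_j}-e^{-\lambda s_{j+1}}$, and
\[
\Phi_g^k(z,u)=J(z,u)+P\sum_{j=0}^{q-1}\beta_j\max_{0\le l\le j}g^+(z(s_l)).
\]
The function $g(z(\cdot))$ is $2M^2$-Lipschitz, and $(1+\lambda s_q)e^{-\lambda s_q}\le2/k$. Therefore
\begin{equation}\label{sample}
0\le\Phi_g(z,u)-\Phi_g^k(z,u)\le\frac Ck\Big(\frac1\lambda+g^+(z)\Big).
\end{equation}

\begin{prop}[Global Supporting Inequality]\label{pr:support}
There is a constant $K_0\ge8M$ with the following property. Let $g$ be $(\Lambda,\mu)$-supported, with $\Lambda\ge1$ and $\kappa\lambda\ge K_0\Lambda$. For all $k\ge2$, $(t,x)\in Z$, and $u\in\U$, there are $p\in\R^n$ and a measurable function $G$, with $|G|\le C$, such that for all $\tilde x\in\R^n$ and $\tilde u\in\U$
\begin{equation}\label{key}
\begin{split}
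\Phi_g^k(t,\tilde x,\tilde u)\ge{}&\Phi_g^k(t,x,u)+\langle p,\tilde x-x\rangle+(G,\tilde u-u)\\
&+\tfrac\kappa4\|\tilde u-u\|^2-C\Lambda|\tilde x-x|^2-P\mu .
\end{split}
\end{equation}
\end{prop}

\begin{proof}
Put $\nu=\tilde u-u$ and $\xi(s)=\tilde x(s)-x(s)$. Let $\xi_1$ solve the linearized equation
\[
\xi_1'=D_xf\,\xi_1+B\nu,\qquad\xi_1(0)=\tilde x-x,
\]
where the data are evaluated along $(z(\cdot),u(\cdot))$. Let $X$ solve \eqref{X} with $X(0)=|\tilde x-x|$. Then $|\xi|\le X$ and $|\xi_1|\le X$. Since $f$ is affine in $u$,
\[
|\xi'-\xi_1'|\le M|\xi-\xi_1|+\tfrac M2X^2+MX|\nu| .
\]
Comparing with $(X^2)'=2MX^2+2MX|\nu|$, we obtain
\begin{equation}\label{rem}
|\xi-\xi_1|\le X^2 .
\end{equation}
Strong convexity in $u$, Taylor's formula in $x$, and \eqref{rem} give
\begin{equation}\label{Lineq}
\begin{split}
L(\tilde z,\tilde u)-L(z,u)-\langle\nabla L,\xi_1\rangle-\langle\nabla_uL,\nu\rangle
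&\ge\tfrac\kappa2|\nu|^2-MX|\nu|-\tfrac{3M}2X^2\\
&\ge\tfrac{3\kappa}8|\nu|^2-\tfrac C\kappa X^2 .
\end{split}
\end{equation}

For each $j$, let $\sigma_j\le s_j$ be a grid time at which $\max_{l\le j}g^+(z(s_l))$ is attained. If this maximum is positive, let $b_j$ be the vector in \eqref{support} at $z(\sigma_j)$. Otherwise let $b_j=0$. By \eqref{support}, \eqref{rem}, and the monotonicity of $X$,
\begin{equation}\label{gineq}
\max_{l\le j}g^+(\tilde z(s_l))\ge\max_{l\le j}g^+(z(s_l))+\langle b_j,\xi_1(\sigma_j)\rangle-\big(M+\tfrac\Lambda2\big)X(s_j)^2-\mu .
\end{equation}
Consider the linear functional of $(\tilde x-x,\nu)$ given by
\[
\mathcal L=\int_0^\infty e^{-\lambda s}\big(\langle\nabla L,\xi_1\rangle+\langle\nabla_uL,\nu\rangle\big)ds+P\sum_j\beta_j\langle b_j,\xi_1(\sigma_j)\rangle .
\]
Let $S(\sigma,s)$ be the transition matrix of $D_xf$. By variation of constants, $\mathcal L=\langle p,\tilde x-x\rangle+(G,\nu)$ for some $p$, with
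\begin{equation}\label{G}
\begin{split}
G(s)=\nabla_uL+B^\top\Big[&\int_s^\infty e^{-\lambda(\sigma-s)}S(\sigma,s)^\top\nabla L\,d\sigma\\
&+Pe^{\lambda s}\sum_{j:\,\sigma_j>s}\beta_jS(\sigma_j,s)^\top b_j\Big].
\end{split}
\end{equation}
Since $|S(\sigma,s)|\le e^{M(\sigma-s)}$, the bracket has norm at most $M(1+P\lambda)/(\lambda-M)$. So $|G|\le C$.

Finally, $\sum_j\beta_jX(s_j)^2\le\lambda\|X\|^2$ and $1/\kappa\le\lambda$. From \eqref{Lineq} and \eqref{gineq},
\[
\Phi_g^k(t,\tilde x,\tilde u)-\Phi_g^k(t,x,u)\ge\mathcal L+\tfrac{3\kappa}8\|\nu\|^2-C\Lambda\lambda\|X\|^2-P\mu .
\]
By \eqref{hardy2}, the term $C\Lambda\lambda\|X\|^2$ is at most $C\Lambda|\tilde x-x|^2+C\Lambda\lambda^{-1}\|\nu\|^2$. For $K_0$ large, $C\Lambda/\lambda\le\kappa/8$, and \eqref{key} follows.
\end{proof}

\begin{coro}\label{co:convex}
Let $g$ be inward and $(\Lambda,0)$-supported, with $\Lambda\ge1$ and $\kappa\lambda\ge K_0\Lambda$. Then, for every $t$,
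\[
(x,u)\longmapsto\Phi_g(t,x,u)+C\Lambda|x|^2-\tfrac\kappa4\|u\|^2
\]
is convex on $\R^n\times\U$. For every $z\in Z$, the functional $\Phi_g(z,\cdot)$ has a unique minimizer $u_z$, and
\begin{equation}\label{growth}
\Phi_g(z,u)\ge W_g(z)+\tfrac\kappa4\|u-u_z\|^2\qquad\forall u\in\U .
\end{equation}
Moreover, $W_g$ is $\ell$-Lipschitz and $W_g(t,\cdot)+C\Lambda|\cdot|^2$ is convex on $\R^n$.
\end{coro}

\begin{proof}
With $\Phi_g^k$ in place of $\Phi_g$, the displayed function has, by \eqref{key}, an affine minorant touching it at each point. So it is convex, and we let $k\to\infty$ using \eqref{sample}. A continuous strongly convex functional on a closed convex subset of a Hilbert space has a unique minimizer and satisfies \eqref{growth}. The last statement follows from \eqref{lip} and the fact that partial minimization preserves convexity.
\end{proof}

We come to the main result of this section.

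\begin{theo}[Convexity]\label{th:convex}
Consider Assumptions \ref{ass} with $\theta=1$, and let $\kappa\lambda\ge K$. Then, for all $z,\tilde z\in\Q$ and $t\ge0$:
\begin{enumerate}
\item[(i)] $\Phi_h(z,\cdot)$ is strongly convex on $\U$ and its minimum is $V(z)$. Its minimizer $u_z$ is the unique optimal control of $(\mathcal P)$, and every feasible control $u$ satisfies $J(z,u)\ge V(z)+\frac\kappa4\|u-u_z\|^2$.
\item[(ii)] $\kappa\|u_z-u_{\tilde z}\|^2\le C|z-\tilde z|$.
\item[(iii)] $V(t,\cdot)+C|\cdot|^2$ is the restriction to $\Omega(t)$ of a convex function on $\R^n$.
\item[(iv)] $u_z$ is the only local minimizer of $(\mathcal P)$ for the norm $\|\cdot\|$.
\end{enumerate}
\end{theo}

\begin{proof}
Apply Corollary \ref{co:convex} with $g=h$ and $\Lambda=M$. By \eqref{exact} with $a=0$, we have $W_h=V$ on $\Q$ and $N_h(z,u_z)=0$. So $u_z$ is feasible. Since $\Phi_h=J$ on feasible controls, (i) and (iii) follow. For (ii), use \eqref{growth} and \eqref{lip}:
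\[
\tfrac\kappa4\|u_{\tilde z}-u_z\|^2\le\Phi_h(z,u_{\tilde z})-W_h(z)\le2\ell|z-\tilde z| .
\]

Next we show (iv). Let $u\ne u_z$ be feasible, with trajectory $z(\cdot)$. Let $u^T$ be equal to $u$ on $[0,T]$ and to $u_{z(T)}(\cdot-T)$ afterwards, and put $u^\infty=u$. These controls are feasible. The map $T\mapsto u^T$ is continuous on $[0,\infty]$, by (ii), the continuity of translations in $L^2$, and the boundedness of $U$. By (i) at the point $z(T)$, we have $J(z,u^T)<J(z,u)$ unless $u^T=u$. Let $T^*$ be the least $T\in[0,\infty]$ with $u^T=u$. Then $T^*>0$, since $u^0=u_z$. As $T\uparrow T^*$, the controls $u^T$ converge to $u$ and have a strictly smaller cost.
\end{proof}

\section{Lipschitz Synthesis}

We now allow any $\theta\in\,]0,1]$.

\begin{theo}[Safe Lipschitz Feedback]\label{th:feedback}
Consider Assumptions \ref{ass}, and let $\kappa\lambda\ge K$ and $\gamma\ge K$. Then there is a continuous safe feedback $\pi$ of gain $\gamma$ with
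\[
\Reg(\pi)\le C\Big(\frac1{\lambda+\kappa\gamma}+\E\Big).
\]
Moreover, let $0\le\eps\le1/K$. Every trajectory-control pair starting at $z\in\Q$ and satisfying $|u(s)-\pi(z(s))|\le\eps$ a.e.\ is feasible, and
\[
J(z,u)\le V(z)+C\Big(\frac1{\lambda+\kappa\gamma}+\E+\frac\eps\lambda\Big).
\]
\end{theo}

\begin{proof}
It is enough to construct a continuous $\pi$ of gain $\gamma$ with the second property. Put $\Lambda=\kappa\lambda/K_0$ and take $\hat h$ from Proposition \ref{pr:reg}. There is a constant $C_2$ with $\mu_\Lambda\le C_2\E$. Define the constants
\[
C_1=M\ell+1,\qquad A=C_1+\ell^2+C_2+1 .
\]
In steps (i)--(v) we fix $\tau>0$ with $\E\le\tau\le c/\lambda$, and put
\[
g=\hat h+A\tau,\qquad W=W_g .
\]
The constant $c$ is so small that $A\tau\le\eta/8$ and, by Corollary \ref{co:convex}, $W(t,\cdot)+|\cdot|^2/(4\tau)$ is convex. Notice that
\begin{equation}\label{gh}
g-A\tau\le h\le g-A\tau+C_2\tau .
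\end{equation}

(i): \emph{Construction.} Consider the Moreau envelope
\[
\phi(t,x)=\min_y\Big\{W(t,y)+\frac{|x-y|^2}{2\tau}\Big\}.
\]
It is $\ell$-Lipschitz and $W-\ell^2\tau/2\le\phi\le W$. By strong convexity the minimizer $y$ is unique, $2$-Lipschitz in $x$, and continuous in $(t,x)$. Thus $\nabla\phi=(x-y)/\tau$ exists, is continuous on $Z$, and is $3/\tau$-Lipschitz in $x$. Also $|x-y|\le\ell\tau$. Let $\phi_t$ be the lower right Dini derivative of $\phi$ in $t$, and put
\[
\HH(z,u)=\phi_t(z)+\langle\nabla\phi(z),f(z,u)\rangle+L(z,u).
\]
Since $\nabla\phi$ is continuous, the lower right Dini derivative of $\phi$ in the direction $F(z,u)$ equals $\HH(z,u)-L(z,u)$. In particular, along every trajectory,
\begin{equation}\label{chain}
\tfrac d{ds}\phi(z(s))=\HH(z(s),u(s))-L(z(s),u(s))\quad\text{a.e.}
\end{equation}
Let $\pi_0(z)$ be the minimizer of the $\kappa$-strongly convex function $\HH(z,\cdot)$ on $U$. It does not depend on $\phi_t$, so it is continuous. Since $\nabla_u\HH=B^\top\nabla\phi+\nabla_uL$ is $C/\tau$-Lipschitz in $x$, the map $\pi_0$ is $C/(\kappa\tau)$-Lipschitz in $x$. Define
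\[
\pi=(1-\chi)\pi_0+\chi v,\qquad\chi=\min\{1,(1+h/\tau)^+\}.
\]
This is a continuous feedback of gain $C_3/(\kappa\tau)$, for a constant $C_3$. It equals $\pi_0$ on $\{h\le-\tau\}$ and $v$ on $\{h\ge0\}$.

(ii): We claim that
\begin{equation}\label{claim1}
\HH(z,\pi_0(z))\le\lambda\phi(z)+C\tau\qquad\forall z\in Z .
\end{equation}
Let $y$ be the minimizer defining $\phi(t,x)$. Let $\bar u$ minimize $\Phi_g(t,y,\cdot)$, and let $(t+s,y(s))$ be its trajectory. By the definition of $\phi$ and \eqref{super}, as $s\downarrow0$,
\begin{align*}
\phi(t+s,x+y(s)-y)-\phi(t,x)&\le W(t+s,y(s))-W(t,y)\\
&\le\lambda sW(t,y)-\int_0^sL(t,y,\bar u(\sigma))\,d\sigma+o(s).
\end{align*}
The left-hand side equals
\[
\phi(t+s,x)-\phi(t,x)+\int_0^s\langle\nabla\phi(t,x),f(t,y,\bar u(\sigma))\rangle\,d\sigma+o(s).
\]
Replacing $y$ by $x$ in $f$ and $L$ gives an error of at most $C\tau s$. We use $W(t,y)\le\phi(t,x)$ and the minimality of $\pi_0(z)$, divide by $s$, and obtain \eqref{claim1}.

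(iii): We claim that
\begin{equation}\label{claim2}
\HH(z,\pi(z))\le-Pr+(2C_0+1)M\qquad\text{if }C_1\tau\le g(z)\le A\tau .
\end{equation}
Indeed, the point $\bar y=(t,y)$ satisfies $|\bar y-z|\le\ell\tau\le\eta$ and $0<g(\bar y)<\eta/4$. By \eqref{inward} and Proposition \ref{pr:exact}, for small $s>0$,
\[
\phi(z+sw(z))-\phi(z)\le W(\bar y+sw(z))-W(\bar y)\le(-Pr+2MC_0)s .
\]
So \eqref{claim2} holds with $v(z)$ in place of $\pi(z)$. It then holds for $\pi_0(z)$ by minimality, and for $\pi(z)$ by convexity.

(iv): \emph{Safety.} Let $(z(\cdot),u(\cdot))$ be as in the statement. We take $K$ so large that $M^2\eps<r$ and $(\ell+1)\eps\le1$. At a.e.\ time for which $0<h(z(s))\le\delta$, we have $|z'(s)-w(z(s))|\le M\eps$, and so $\frac d{ds}h(z(s))\le-r+M^2\eps<0$. Hence the trajectory stays in $\Q$, and $g(z(s))\le A\tau$ by \eqref{gh}.

(v): \emph{Cost.} Suppose that $g(z(s))\ge C_1\tau$ on an interval $[a,b]$. The function $\HH$ is $(\ell+1)M$-Lipschitz in $u$. So \eqref{chain} and \eqref{claim2} give $\frac d{ds}\phi(z(s))\le-Pr+(2C_0+3)M$ a.e.\ on $[a,b]$. Since $0\le W-\phi\le\ell^2\tau/2$, and $W-Pg$ is $2MC_0$-Lipschitz in $s$ along this arc,
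\[
Pg(z(b))-Pg(z(a))\le\ell^2\tau/2+\big(-Pr+(4C_0+3)M\big)(b-a).
\]
By \eqref{P}, it follows that
\[
g(z(b))\le g(z(a))+\ell^2\tau-\tfrac r2(b-a).
\]
Consequently, the first time $s_*$ at which $g\le C_1\tau$ satisfies $s_*\le2(A+\ell^2)\tau/r$, and $g\le(C_1+\ell^2)\tau$ at all later times. By \eqref{gh} and the choice of $A$, we have $h\le-\tau$, hence $\pi=\pi_0$, along the trajectory after $s_*$. From \eqref{chain} and \eqref{claim1},
\[
\tfrac d{ds}\big(e^{-\lambda s}\phi(z(s))\big)\le e^{-\lambda s}\big(-L+C\tau+C\eps\big)\qquad\text{a.e. }s\ge s_* .
\]
Integrating, we obtain
\[
J(z,u)\le2Ms_*+\phi(z(s_*))+C(\tau+\eps)/\lambda\le W(z)+C\tau+C\eps/\lambda .
\]
Finally, $\Q\subset\{g\le A\tau\}$. So \eqref{exact} and Proposition \ref{pr:level} give
\[
W(z)\le V_g(z,A\tau)+C\tau\le V(z)+C\tau ,
\]
and therefore
\begin{equation}\label{cost}
J(z,u)\le V(z)+C\tau+C\eps/\lambda .
\end{equation}

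(vi): \emph{Conclusion.} Choose $\tau=\max\{C_3/(\kappa\gamma),\E\}$. If $\tau\le c/\lambda$, use the feedback above. Otherwise take $\pi=v$, which has gain $\gamma$ because $\gamma\ge K$. Step (iv) still applies, and \eqref{cost} holds because $J-V\le2M/\lambda$. In both cases we combine \eqref{cost} with $J-V\le2M/\lambda$ to get the stated bound.
\end{proof}

\begin{rema}
The tolerance $1/K$ depends neither on the gain nor on the dimension. Thus any $U$-valued approximation of $\pi$ with uniform error $\eps\le1/K$ is safe, and the regret bound increases only by $C\eps/\lambda$.
\end{rema}

Since the constants do not depend on $\kappa$, we also get a result without strong convexity.

\begin{coro}\label{co:weak}
Consider Assumptions \ref{ass}, but with $L$ only convex in $u$. For every $\lambda$ larger than a constant, there is a safe feedback $\pi$ of finite gain with $\Reg(\pi)\le C\lambda^{-1-\theta}$.
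\end{coro}

\begin{proof}
For $\kappa\le1$, the Lagrangian $L+\frac\kappa2|u|^2$ satisfies Assumptions \ref{ass} with $2M^2$ in place of $M$. Let $K$ be the corresponding constant and take $\kappa=K\lambda^{-\theta}$, which is at most $1$ for large $\lambda$. Then $\kappa\lambda\ge K$ and $\E\le\lambda^{-1-\theta}$. Every cost has changed by at most $\kappa M^2/\lambda\le C\lambda^{-1-\theta}$. Apply Theorem \ref{th:feedback} with $\gamma=K\lambda^{1+2\theta}$.
\end{proof}

The corollary applies, for instance, to the relaxed form of a system with finitely many control values, where $U$ is a simplex and $f,L$ are linear in $u$.

\section{Computation of the Value Function}

A \emph{query} at a point $z\in Z$ returns $h(z)$ and $\nabla h_i(z)$ for one index $i$ with $h_i(z)=h(z)$. Given $u$, the number $\Phi_h^k(z,u)$ and the function $G$ in \eqref{G} are obtained from the state equation, one adjoint equation, and $\lceil2k\log k\rceil$ queries. We count these operations and regard the integrations as exact.

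\begin{theo}[Global Convergence of Gradient Descent]\label{th:descent}
Consider Assumptions \ref{ass}, and let $\kappa\lambda\ge K$, $z\in\Q$, and $k\ge2$. Starting from any $u_1\in\U$, define
\[
u_{j+1}(s)=\Pi_U\Big(u_j(s)-\frac4{\kappa(j+1)}G_j(s)\Big),
\]
where $\Pi_U$ is the projection onto $U$ and $G_j$ is given by \eqref{G} for $g=h$ and $u=u_j$. Then
\[
\Big|\min_{1\le j\le k}\Phi_h^k(z,u_j)-V(z)\Big|\le C\Big(\frac1{\kappa\lambda k}+\E\Big).
\]
The total number of queries is at most $k\lceil2k\log k\rceil$.
\end{theo}

\begin{proof}
Apply Proposition \ref{pr:support} to $h$, with $\Lambda=\kappa\lambda/K_0$ and $\mu=\mu_\Lambda\le C\E$. We follow the weighting argument of \cite{LSB}. Fix $u\in\U$, and put $D_j=\|u_j-u\|^2$ and $\alpha_j=4/(\kappa(j+1))$. Since the projection is nonexpansive and $\|G_j\|^2\le C/\lambda$,
\[
D_{j+1}\le D_j-2\alpha_j(G_j,u_j-u)+C\alpha_j^2/\lambda .
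\]
Together with \eqref{key}, this gives
\begin{align*}
\Phi_h^k(z,u_j)-\Phi_h^k(z,u)-C\E&\le(G_j,u_j-u)-\tfrac\kappa4D_j\\
&\le\tfrac\kappa8\big((j-1)D_j-(j+1)D_{j+1}\big)+\frac C{\kappa\lambda(j+1)} .
\end{align*}
Multiply by $j$ and sum over $j\le k$. The terms in $D_j$ telescope to a nonpositive number. Hence
\[
0\le\min_{j\le k}\Phi_h^k(z,u_j)-\inf_\U\Phi_h^k(z,\cdot)\le C\E+\frac C{\kappa\lambda k}.
\]
By \eqref{exact} and \eqref{sample}, the infimum differs from $V(z)$ by at most $C/(\lambda k)$.
\end{proof}

\section{Sharpness}

All the problems in this section have a single constraint and dynamics $x'=u$. They satisfy Assumptions \ref{ass} with $M=3$, $\kappa=r=\delta=1$, and $L=\frac12|u|^2$, except that in (iv) the Lagrangian is only convex.

\begin{theo}\label{th:sharp}
Let $\theta\in\,]0,1]$. There is $c>0$, depending only on $\theta$, for which the following hold.
\begin{enumerate}
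\item[(i)] There is a problem with $n=1$ in which, for all $\lambda\ge1$ and $\gamma\ge0$, every safe feedback of gain $\gamma$ has regret at least $c/(\lambda+\gamma)$.
\item[(ii)] If $\theta<1$, there is a problem with $n=2$ in which, for all $\lambda\ge1$, every safe feedback of finite gain has regret at least $c\,\E$, and some initial point has two optimal controls.
\item[(iii)] If $\theta=1$, there is a problem with $n=2$ in which, for all $\lambda\le c$, every safe feedback of finite gain has regret at least $c$.
\item[(iv)] There is a problem as in Corollary \ref{co:weak} in which, for all $\lambda\ge1$, every safe feedback of finite gain has regret at least $c\lambda^{-1-\theta}$.
\item[(v)] Let $\theta<1$, $\lambda\ge1$, and $n\ge2$. Suppose that a randomized algorithm knows $f,L,U$, makes at most $N$ queries, and for every problem in dimension $n$ with the above constants and $(0,0)\in\Q$ returns $V(0,0)$ within $c\,\E$ with probability at least $2/3$. Then $N\ge2^{n-1}/3$.
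\end{enumerate}
\end{theo}

\begin{proof}
(i): Take $U=[-2,2]$ and $h(t,x)=\min\{t,1\}-x$. Put $T=1/(\lambda+\gamma)$, and start the closed loop at time $1-T$ from the two points $1-T$ and $1$. At time $1$ the first trajectory is at or above $1$. By Gronwall's lemma, the second exceeds it by at least $Te^{-\gamma T}\ge T/e$. So the second has travelled at least $T/e$, at a cost of at least $\frac12e^{-\lambda T}(T/e)^2/T\ge e^{-3}T/2$. But $V(1-T,1)=0$.

(ii)--(iv): Write $x=(\xi,\zeta)\in\R^2$, and take $U=[-1,1]\times[-2,2]$ and
\[
h(t,x)=t-\zeta-\psi(\xi),\qquad\psi(\xi)=\frac12\int_0^{|\xi|}\min\{\sigma^\theta,1\}\,d\sigma .
\]
This is a convex obstacle moving at unit speed, and \eqref{ipc} holds with $v=(0,2)$. Put $T=1/\lambda$ and $c_0=e^{-5}/2048$, and let $0<\rho\le\min\{1,T/4\}$. Consider a feasible trajectory starting at time $0$ from a point $(\xi_0,0)$, and suppose that $\xi(T)=0$. We claim that there is a feasible trajectory $(\tilde\xi,\tilde\zeta)$ from the same point with
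\begin{equation}\label{improve}
\tfrac12\|\tilde\xi'\|^2\le\tfrac12\|\xi'\|^2+4\lambda\rho^2,\qquad
\tfrac12\|\tilde\zeta'\|^2\le\tfrac12\|\zeta'\|^2-8c_0\rho^{1+\theta}.
\end{equation}

By symmetry we may assume $\xi_0\ge0$. Replacing $\xi$ by $|\xi|$, we may assume $\xi\ge0$. Put $b=2\lambda\rho\le1/2$, and define
\[
\tilde\xi'=\min\{1,\xi'+be^{\lambda s}\}\ \text{ on }[0,T],\qquad\tilde\xi'=\xi'\ \text{ afterwards}.
\]
The truncation does not increase the modulus of the velocity. So the first cost in \eqref{improve} increases by at most
\[
b\int_0^T\xi'\,ds+\frac{b^2}2\int_0^Te^{\lambda s}ds\le-b\xi_0+b^2T\le4\lambda\rho^2 .
\]
On $[0,T]$ we have $\tilde\xi'-\xi'\ge\frac b2(1-\xi')\ge0$. Hence $\tilde\xi\ge\xi$ everywhere, and $\tilde\xi\ge\xi+\rho$ after time $T$. Since $\psi$ is convex and $\psi(0)=0$, we get $\psi(\tilde\xi)\ge\psi(\xi)+\psi(\rho)$ after time $T$.

Now put $\alpha=\psi(\rho)/(8T)\le1$. Let $\tilde\zeta'=(1-\alpha)\zeta'$ on $[T,5T]$, and $\tilde\zeta'=\zeta'$ elsewhere. Then $|\tilde\zeta-\zeta|\le\psi(\rho)$, so the new trajectory is feasible. The original trajectory satisfies $\zeta(5T)\ge5T-\psi(\xi(5T))\ge3T$ and $\zeta(T)\le2T$. Hence $\int_T^{5T}|\zeta'|^2ds\ge T/4$, and the second cost in \eqref{improve} decreases by at least
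\[
\frac\alpha2\,e^{-5}\,\frac T4=\frac{e^{-5}\psi(\rho)}{64}\ge8c_0\rho^{1+\theta}.
\]
This proves the claim.

Under a safe feedback of finite gain, the map $\xi_0\mapsto\xi(T)$ is continuous and $|\xi(T)-\xi_0|\le T$. So it vanishes at some $\xi_0$. By \eqref{improve}, the regret is at least $8c_0\rho^{1+\theta}-4\lambda\rho^2$. For (ii), take
\begin{equation}\label{rho}
\rho=(c_0/\lambda)^{1/(1-\theta)},\qquad\text{so that}\qquad\lambda\rho^2=c_0\rho^{1+\theta}.
\end{equation}
The regret is at least $4c_0\rho^{1+\theta}$, a constant multiple of $\E$. An optimal trajectory from the origin exists, by the direct method. By \eqref{improve} it has $\xi(T)\ne0$, so its mirror image is a second optimal trajectory. For (iii), take $\lambda\le c_0$ and $\rho=1$. For (iv), use the Lagrangian $L=\frac12u_2^2$, so that only the second cost in \eqref{improve} counts, and take $\rho=T/4$.

(v): We hide a small perturbation, as in \cite{NY}. Write $x=(\xi,\zeta)\in\R^{n-1}\times\R$, and let $U$ be the product of the unit ball and $[-2,2]$. For the flat constraint $h^\flat=t-\zeta$, every feasible trajectory from the origin satisfies
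\[
J\ge\int_0^\infty e^{-\lambda s}\big(\zeta'-\tfrac12\big)ds=\lambda\int_0^\infty e^{-\lambda s}\zeta\,ds-\frac1{2\lambda}\ge\frac1{2\lambda}.
\]
Take $\rho$ as in \eqref{rho}. By comparing volumes, the ball of radius $6\rho$ about $0$ in $\R^{n-1}$ contains $2^{n-1}$ points $a$ at mutual distances at least $3\rho$. For each of them, put
\[
h^a=t-\zeta-\rho^{1+\theta}\varphi\Big(\frac{\xi-a}\rho\Big),\qquad\varphi(y)=\tfrac18\big((1-|y|^2)^+\big)^2 .
\]
The gradient of $\varphi$ is $1$-Lipschitz and bounded by $1/2$, so $h^a$ satisfies the assumptions. Consider the following trajectory, which is feasible for $h^a$. The component $\xi$ moves to $a$ at constant speed during $[0,T]$, where $T=1/\lambda$, and stays there. The velocity $\zeta'$ equals $1-\lambda\rho^{1+\theta}/8$ on $[T,2T]$, and $1$ elsewhere. Its cost is at most
\[
\frac1{2\lambda}+18\lambda\rho^2-\frac{e^{-2}}{16}\rho^{1+\theta}\le\frac1{2\lambda}-c_0\rho^{1+\theta}.
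\]
Thus, for small $c$, no answer is within $c\,\E$ of the values for both $h^\flat$ and $h^a$.

The sets $\{|\xi-a|\le\rho\}$ are disjoint. So there is an $a$ whose set is queried with probability at most $2^{1-n}N$ when the algorithm runs on $h^\flat$. Outside this event, the runs on $h^\flat$ and $h^a$ with the same random choices give the same answer, and one of them fails. Hence $1\le\frac13+\frac13+2^{1-n}N$.
\end{proof}

\begin{rema}
A large discount cannot replace the inward pointing condition. Let $|x'|\le1$ in the plane and $L=\frac12|u|^2$, and let the obstacle be the unit disc centered at $(0,2t-10)$. There are feasible trajectories from the origin at time $0$, but none stays on the vertical axis. By symmetry, there are at least two optimal controls for every $\lambda>0$, although the obstacle is smooth.
\end{rema}

\section*{Conclusions}

Under Assumptions \ref{ass}, a large discount factor turns a problem with nonconvex moving $C^{1,1}$ constraints into a strongly convex one. Gradient descent then finds the optimal value, and safe Lipschitz feedbacks approach it at the best possible rate in their gain, with constants independent of the dimension. For $C^{1,\theta}$ constraints with $\theta<1$, both conclusions hold down to an accuracy of order $\lambda^{-(1+\theta)/(1-\theta)}$, and both can fail below it. We have not optimized the discount threshold. The results do not cover unbounded dynamics or Lagrangians, or data that are only measurable in time.

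\begin{thebibliography}{99}

\bibitem{Basco} V. Basco, \emph{Control problems on infinite horizon subject to time-dependent pure state constraints}, arXiv:2310.15771, 2023.

\bibitem{BF} V. Basco and H. Frankowska, \emph{Lipschitz continuity of the value function for the infinite horizon optimal control problem under state constraints}, in Trends in Control Theory and Partial Differential Equations, Springer, 2019.

\bibitem{BFV} P. Bettiol, H. Frankowska, and R. B. Vinter, \emph{$L^\infty$ estimates on trajectories confined to a closed subset}, J. Differential Equations 252 (2012).

\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{CRS} F. H. Clarke, L. Rifford, and R. J. Stern, \emph{Feedback in state constrained optimal control}, ESAIM Control Optim. Calc. Var. 7 (2002).

\bibitem{DH} A. L. Dontchev and W. W. Hager, \emph{Lipschitzian stability for state constrained nonlinear optimal control}, SIAM J. Control Optim. 36 (1998).

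\bibitem{IK} H. Ishii and S. Koike, \emph{On $\varepsilon$-optimal controls for state constraint problems}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 17 (2000).

\bibitem{KV} K. Kunisch and D. V\'asquez-Varas, \emph{Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions}, arXiv:2312.11981, 2023.

\bibitem{LSB} S. Lacoste-Julien, M. Schmidt, and F. Bach, \emph{A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method}, arXiv:1212.2002, 2012.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{A remark on regularization in Hilbert spaces}, Israel J. Math. 55 (1986).

\bibitem{MS} A. Mielke and U. Stefanelli, \emph{Weighted energy-dissipation functionals for gradient flows}, ESAIM Control Optim. Calc. Var. 17 (2011).

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

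\bibitem{Soner} H. M. Soner, \emph{Optimal control with state-space constraint I}, SIAM J. Control Optim. 24 (1986).

\bibitem{Sontag} E. D. Sontag, \emph{Stability and stabilization: discontinuities and the effect of disturbances}, in Nonlinear Analysis, Differential Equations and Control, Kluwer, 1999.

\end{thebibliography}

\end{document}
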